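# A Short Convergence Proof for Partial Regularization in Convex-Concave Games

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This note concerns noncooperative games whose feasible strategy profiles form a compact convex subset of a Euclidean space. The Ky Fan function is taken to be finite and convex-concave near that set, and a normalized equilibrium is assumed to exist. For such games Flåm and Ruszczyński proved that two partial regularization algorithms converge to a normalized equilibrium.

We give a shorter proof that treats both algorithms at once. A single convexity inequality along a segment supplies the saddle property of equilibria and also identifies the limit. No first-order optimality conditions or properties of proximal mappings are needed.

Under the same assumptions, the proof also covers predictions that are unregularized or computed with vanishing errors.

*Key words:* Normalized equilibrium, Ky Fan or Nikaidô-Isoda function, partial regularization, Minty's lemma, Fejér monotonicity.

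*Math. Subj. Classification:* 90C25, 91A10.

## 1. INTRODUCTION

When players share a resource, the choice of each limits the options of the others. For convex constraints of that kind Rosen (1965) singled out the *normalized* equilibria. Flåm and Ruszczyński (2006) showed how to compute them in a class of games that need be neither smooth nor strictly monotone. Their convergence result [4, Theorems 1 and 2] is the subject of this note.

The setting is the following. Each member $i$ of a finite set $I$ controls a finite-dimensional vector $x_i$ and suffers the loss $L_i(x)=L_i(x_i,x_{-i})$. Rosen's positive weights are absorbed into these losses. The profile $x=(x_i)$ must belong to a convex set $X$. In terms of the *Ky Fan* or *Nikaidô-Isoda function* [11]

$$L(x,y):=\sum_{i\in I}\,[L_i(x)-L_i(y_i,x_{-i})],$$

a profile $x^*\in X$ is a *normalized equilibrium* if $L(x^*,y)\le 0$ for all $y\in X$.

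The only proof of the convergence result that we know is the authors' own. It has six steps:

1. The two partial subdifferentials of $L$ are opposite on the diagonal.
2. By constrained optimality conditions, equilibria therefore give diagonal saddle points.
3. The iterates satisfy a Fejér inequality.
4. By the optimality conditions of the proximal subproblem, the regularized predictions approach the iterates.
5. By passing to the limit in that subproblem, accumulation points are fixed under the prediction mapping.
6. Such fixed points are equilibria.

The last three steps are then repeated for the second algorithm.

We keep step 3, which comes from [4], [7], [15] and goes back to Polyak (1969). The other five steps are replaced, for both algorithms, by Lemma 1 below. The reason this works is that a quadratic penalty has order $t^2$ along a segment, so it drops out of the very argument that yields the saddle property. Consequently one never has to know where the predictions go. Only the values they attain matter.

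The ingredients have a history. The segment argument originates with Minty (1962). Blum and Oettli [2, Lemma 3] gave a version for bifunctions, and the same convexity inequality opens the proof of step 1 in [4]. Diagonal subdifferentials were studied further in [3] and [6]. That regularization leaves the solutions unchanged is the auxiliary problem principle; see Mastroeni (2003), von Heusinger and Kanzow (2009) and, closest to Lemma 1, Bigi and Passacantando (2017), who also treat regularized Minty problems. We claim no novelty for these equivalences. Our contribution is to draw all that is needed of them from one inequality, and to build the convergence proof on it. Recently Latafat, Tatarenko and Bemporad (2026) analyzed other corrections of regularized best responses, for differentiable costs.

Section 2 proves the lemma, and Section 3 recalls the algorithms. Section 4 establishes convergence. Section 5 exhibits an unregularized run to which the present argument applies although step 4 fails.

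## 2. PRELIMINARIES

We adopt the hypotheses of [4] as a **standing assumption**: $X$ is nonempty, compact and convex, and the game is *convex-concave*. The latter means that, for some open convex $U\supseteq X$, the function $L(x,y)$ is finite on $U\times U$, convex in $x$ and concave in $y$. Note that $L(x,x)=0$.

Two textbook facts will be used.

- **(F1)** A finite convex-concave function on a product of open convex sets is Lipschitz on each compact subset of that product [13, Theorem 35.1]. Hence $L$ is continuous. Taking a compact neighborhood of $X\times X$, we also see that its partial subgradients are uniformly bounded on $X\times X$.
- **(F2)** Projection onto a closed convex set $C$ is non-expansive, and the projection $p$ of a point $a$ satisfies $\langle a-p,q-p\rangle\le0$ for all $q\in C$. In particular, let $d$ be the projection of $-g$ onto a closed convex cone $T$. Then $\|d\|\le\|g\|$, and the choice $q=d+h$ gives $\langle -g,h\rangle\le\langle d,h\rangle$ for all $h\in T$.

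For any function $K$ of two profiles define its *mirror image* $K'(x,y):=-K(y,x)$. Then $K''=K$. Like $L$, the function $L'$ is continuous, convex-concave and zero on the diagonal.

**Lemma 1.** (Removal of quadratic slack) *Let $K$ be $L$ or $L'$. Suppose $x\in X$ and $c\ge0$ satisfy*

$$K(x,y)\le c\,\|y-x\|^2\quad\text{for all }y\in X.\tag{1}$$

*Then $L(x,y)\le0\le L(y,x)$ for all $y\in X$. In particular, $x$ is a normalized equilibrium.*

**Proof.** For $y\in X$ and $0<t<1$ put $y_t:=(1-t)x+ty$. Convexity in the first argument and (1) give

$$0=K(y_t,y_t)\le(1-t)K(x,y_t)+tK(y,y_t)\le ct^2\|y-x\|^2+tK(y,y_t).$$

Divide by $t$ and let $t\downarrow0$ to get $K(y,x)\ge0$. Thus $K'(x,\cdot)\le0$ on $X$, which is (1) for $K'$ with $c=0$. The same argument, applied to $K'$, now gives $K(x,\cdot)\le0$ on $X$. Since $\{K,K'\}=\{L,L'\}$, these are the two asserted inequalities. $\square$

## 3. PARTIAL REGULARIZATION METHODS

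Fix $\rho>0$, bounds $0<\gamma_{\min}\le\gamma_{\max}<2$, and a starting point $x^0\in X$. Let $P$ denote projection onto $X$. We describe stage $\nu$, writing $x=x^\nu$ and suppressing the index $\nu$ where no confusion can arise.

**Algorithm 1.** (*Regularized individual responses*)

**Predictions:** Let $y^+$ maximize $L(x,\cdot)-\frac\rho2\|\cdot-x\|^2$ over $X$. Take any $x^+\in X$ with $L(x^+,x)\le0$.

**Stopping rule:** Stop if $y^+=x$.

**Directions:** Take subgradients $g_x$ of $L(\cdot,y^+)$ and $g_y$ of $-L(x^+,\cdot)$, both at $x$. Project $-g_x$ and $-g_y$ onto closed convex cones $T_x,T_y\supseteq X-x$, respectively. Call the results $d_x,d_y$, and put $d:=(d_x,d_y)$.

**Step size:** Choose $\gamma\in[\gamma_{\min},\gamma_{\max}]$ and set

$$\Delta:=L(x,y^+)-L(x^+,x),\qquad \tau:=\gamma\Delta/\|d\|^2\quad(\tau:=0\text{ if }d=0).$$

**Update:** Let $x^{\nu+1}:=\frac12P[x+\tau d_x]+\frac12P[x+\tau d_y]$. $\square$

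**Algorithm 2.** (*Regularized coordination*)

**Predictions:** Let $x^+$ minimize $L(\cdot,x)+\frac\rho2\|\cdot-x\|^2$ over $X$. Take any $y^+\in X$ with $L(x,y^+)\ge0$.

**Stopping rule:** Stop if $x^+=x$.

Directions, step size and update are those of Algorithm 1. $\square$

Three **remarks** connect this description with that of [4].

- As a function of $y$, $-L(x,y)$ equals $\sum_iL_i(y_i,x_{-i})$ up to a constant. So the predictions are those of [4], and the vector of individual subgradients used there is an admissible $g_y$.
- The cones of [4] contain the tangent cone of $X$ at $x$, hence also $X-x$. The bound $\kappa$ imposed there on the distance from $x$ to the freely chosen prediction is not needed when $X$ is compact.
- No separate stopping rule is stated in [4] for Algorithm 2. The rule must refer to $x^+$, because $y^+=x$ is admissible at every $x$. Our argument for infinite runs does not use the stopping rule.

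## 4. CONVERGENCE

The two algorithms share one description. Put $(K,w):=(L,y^+)$ in Algorithm 1 and $(K,w):=(L',x^+)$ in Algorithm 2. In both cases $w$ maximizes $K(x,\cdot)-\frac\rho2\|\cdot-x\|^2$ over $X$, and the condition on the other prediction says that $K(x,w)\le\Delta$. Therefore

$$K(x,y)-\tfrac\rho2\|y-x\|^2\le K(x,w)\le\Delta\quad\text{for all }y\in X.\tag{2}$$

Taking $y=x$ shows that $\Delta\ge0$. The convergence proof uses nothing else about the predictions.

**Lemma 2.** (Fejér inequality) *Consider a stage with any predictions $x^+,y^+\in X$ such that $\Delta\ge0$, and let $M>0$ satisfy $M\ge\|d\|$. Then, for every normalized equilibrium $z$,*

$$\|x^{\nu+1}-z\|^2\le\|x^\nu-z\|^2-\frac{\gamma_{\min}(2-\gamma_{\max})}{2M^2}\,\Delta^2.\tag{3}$$

**Proof.** Lemma 1 with $c=0$ gives $L(z,y^+)\le0\le L(x^+,z)$. Hence, by the subgradient inequalities and (F2),

$$\begin{aligned}\Delta&\le[L(x,y^+)-L(z,y^+)]+[L(x^+,z)-L(x^+,x)]\\&\le\langle-g_x-g_y,\,z-x\rangle\le\langle d_x+d_y,\,z-x\rangle.\end{aligned}\tag{4}$$

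If $d=0$, then $\Delta=0$ and $x^{\nu+1}=x$, so (3) holds. Otherwise, since $\|\cdot\|^2$ is convex, $P$ is non-expansive and $\tau\ge0$,

$$\begin{aligned}2\|x^{\nu+1}-z\|^2&\le\|x+\tau d_x-z\|^2+\|x+\tau d_y-z\|^2\\&\le2\|x-z\|^2-2\tau\Delta+\tau^2\|d\|^2\\&=2\|x-z\|^2-\gamma(2-\gamma)\Delta^2/\|d\|^2.\qquad\square\end{aligned}$$

The next statement comprises Theorems 1 and 2 of [4].

**Theorem 1.** (Convergence of both algorithms) *Let the standing assumption hold, and suppose a normalized equilibrium exists. Then each of Algorithms 1 and 2 either stops at a normalized equilibrium or generates a sequence that converges to one.*

**Proof.** If the algorithm stops, then $K(x,w)=K(x,x)=0$, so (2) and Lemma 1 show that $x$ is a normalized equilibrium.

Suppose it does not stop. By (F1) and (F2), one constant $M$ bounds all $\|d^\nu\|$. Summing (3) gives $\sum_\nu\Delta_\nu^2<\infty$, so $\Delta_\nu\to0$. Let $\hat x\in X$ be the limit of a subsequence of $\{x^\nu\}$. Along that subsequence, with $y$ fixed, (2) yields

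$$K(\hat x,y)\le\tfrac\rho2\|y-\hat x\|^2\quad\text{for all }y\in X.$$

By Lemma 1, $\hat x$ is a normalized equilibrium. So (3) applies with $z=\hat x$. The sequence $\|x^\nu-\hat x\|$ is thus non-increasing and has a subsequence tending to $0$, whence $x^\nu\to\hat x$. $\square$

This completes the proof of the result of [4]. We add two remarks, neither of which was needed above.

- *The step size is always given by the quotient.* Comparing $w$ with $x$ in the subproblem gives $\Delta\ge K(x,w)\ge\frac\rho2\|w-x\|^2$. So $\Delta>0$ unless the algorithm stops, and then (4) forces $d\ne0$.
- *In Theorem 1 it suffices that $X$ be closed and convex, if the freely chosen prediction stays within a fixed distance $\kappa$ of $x^\nu$.* The two lemmas do not use compactness, and (3) confines the iterates to a compact subset of $X$. On that subset (F1) bounds the supergradients of $K(x,\cdot)$ at $x$ by some $\lambda$. Then $\frac\rho2\|w-x\|^2\le K(x,w)\le\lambda\|w-x\|$. Both predictions therefore remain in a compact subset of $X$, so $M$ exists and the proof applies.

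A remark in [4] allows $\rho$ to vary between positive bounds. The proof of Theorem 1 never divides by $\rho$, and for compact $X$ the lower bound can be dropped.

**Theorem 2.** (Inexact or unregularized predictions) *Let the standing assumption hold, and suppose a normalized equilibrium exists. Omit the stopping rule. At each stage use the predictions of either algorithm, with a parameter $\rho_\nu\in[0,\rho]$. Let $w\in X$ solve its subproblem only to within $\varepsilon_\nu$ in value, subject to $K(x,w)\ge0$. If $\varepsilon_\nu\to0$, then $\{x^\nu\}$ converges to a normalized equilibrium.*

**Proof.** We still have $\Delta\ge K(x,w)\ge0$, so Lemma 2 applies. In place of (2),

$$K(x^\nu,y)-\tfrac\rho2\|y-x^\nu\|^2\le\Delta_\nu+\varepsilon_\nu\quad\text{for all }y\in X,$$

where $K\in\{L,L'\}$ may depend on $\nu$. Repeat the second paragraph of the proof of Theorem 1, choosing a convergent subsequence along which $K$ is constant. $\square$

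## 5. AN EXAMPLE WITHOUT REGULARIZATION

The proof in [4] identifies the limit by showing that $\|w^\nu-x^\nu\|\to0$. In the setting of Theorem 2 that assertion can be false.

**Example:** (*Matching pennies*) Let $X=[-1,1]^2$ and $L_1(x)=x_1x_2=-L_2(x)$. Then

$$L(x,y)=x_1y_2-x_2y_1,\qquad\max_{y\in X}L(x,y)=|x_1|+|x_2|,$$

so the origin is the only normalized equilibrium. Run Algorithm 1 as in Theorem 2, with $\rho_\nu=\varepsilon_\nu=0$, $\gamma=1$, $x^+=x$ and $T_x=T_y=\mathbb R^2$. Let $y^+$ be a corner of $X$ that maximizes $L(x,\cdot)$.

Here $\|d\|\ge\|d_x\|=\sqrt2$ and $\Delta\le\sqrt2\,\|x\|$. Hence

$$\|x^{\nu+1}-x^\nu\|\le\frac{\tau\|d\|}{\sqrt2}=\frac{\Delta}{\sqrt2\,\|d\|}\le\frac{\|x^\nu\|}{\sqrt2}.$$

If $x^0\ne0$, the iterates therefore never reach the origin. By Theorem 2 they converge to it, while their distance from the predictions $y^+$ tends to $\sqrt2$. $\square$
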